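# Moment analysis of distributed Kalman filtering with link failures: heavy tails and a cut–distance formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many moments of the estimation error stay bounded in the distributed Kalman filter of Battilotti, Cacace and d'Angelo, run with its steady-state gains, when links fail independently with probability $q$. We fix the plant and the sensors, assume a non-nilpotency condition on the sensor gains, and allow any connected network of $N$ nodes. For large $N$ the error is heavy-tailed for every number $\gamma$ of consensus steps, even with a stable plant and bounded noises. Its tail exponent $\alpha(\gamma)$ satisfies $\gamma\log(1/q)/\alpha(\gamma)\to\kappa$ as $\gamma\to\infty$, and we characterize $\kappa$ exactly. Up to an additive error bounded by a constant over the edge connectivity, $\kappa$ equals

$$\max_S\ \frac1{|\partial S|}\log\frac{N|S|}{(|S|+\ell(S))^2},$$

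where $S$ is a connected proper set of nodes, $\partial S$ is its cut and $\ell(S)$ is its distance from the sensors. The same estimate holds for finite $\gamma$ above a polynomial threshold. A leaf without sensors can thus determine the tail at every node, and one additional link can divide the exponent by an arbitrarily large factor.

**Keywords:** Filtering, random graphs, heavy tails, products of random matrices.

## 1 Introduction

Consensus-based filters let every node of a network track a system that only a few nodes can measure. When the links are unreliable, their performance is usually assessed through the mean and the covariance of the estimation error. Link failures, however, enter the error dynamics multiplicatively. The error need not be Gaussian, and its covariance says little about how often large errors occur.

The Distributed Kalman Filter (DKF) was introduced in [1] and extended to symmetric Bernoulli failures in [2], in the setting of [3]. It alternates a local correction with $\gamma$ consensus steps. It is proved in [2] that the error is mean square bounded for large $\gamma$ and that its covariance approaches the centralized one. To this end each sensor uses $N$ times its centralized gain and relies on the network to dilute the correction. It is therefore natural to ask how many moments survive the failures, and which part of the network decides their number.

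Several works address related problems. Power-law tails of random linear recursions go back to Kesten [4], whose exponent is defined implicitly by the growth of moments of matrix products. Heavy tails have been found in noisy distributed averaging [5] and in the error covariance of a single Kalman filter with lost observations [6]. Cut-set conditions for estimation over erasure networks appear in [7]. The closest results are [8] and [9]. In [8] the probability that a consensus product stays away from the averaging matrix is shown to decay at a rate given by the minimum cut, with no dynamics between the consensus phases. In [9] large deviation upper and lower bounds are obtained for the random covariance of a gossip-based Kalman filter as the communication rate grows. They concern fixed sets of covariances rather than the tail exponent. To our knowledge, the tail of the DKF error has not been studied.

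In this paper we find the exact asymptotic number of moments gained per consensus step. Our main contribution is an explicit formula for its reciprocal, valid on every connected graph up to a bounded additive term, for a fixed plant and fixed sensors satisfying a non-nilpotency condition. The answer is in general not given by the minimum cut. The failures can carry part of a sensor's amplified error to a weakly attached set $S$, keep it there while the other nodes average, and return it before the next measurement. Only the storage has a probability cost that is exponential in $\gamma$, whereas the transport attenuates the error polynomially in the distance. To prove that no other pattern is substantially worse, we extend the "sharing tea" inequality of [10] from pairwise averages to simultaneous Laplacian steps.

Section 2 states the problem and Section 3 studies the consensus matrices. The main results are in Section 4, and Section 5 applies them to three examples. The longer proofs are in the appendices.

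**Notation and preliminaries.** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm and $\rho(\cdot)$ the spectral radius. The distance $\operatorname{dist}$ between matrices is taken in operator norm. $e_i$ is a canonical vector of $\mathbb R^N$, $\mathbf 1_S$ is the indicator of $S$, $x(S)=\mathbf 1_S^\top x$ and $J=\mathbf 1\mathbf 1^\top/N$. For $M\in\mathbb R^{N\times N}$ we write $\mathbf M=M\otimes I_n$. Logarithms are natural, and $\log^+=\max\{\log,0\}$.

## 2 Problem statement and assumptions

Consider the system

$$\mathbf x_{t+1}=A\mathbf x_t+\mathbf f_t,\qquad \mathbf y^{(i)}_t=C_i\mathbf x_t+\mathbf g^{(i)}_t,\qquad \mathbf x_t\in\mathbb R^n,$$

observed over an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N\ge2$ nodes and $m$ links. The $k$ nodes with $C_i\ne0$ are called *sensors*. We denote by $\nu_i$ the degree of node $i$, by $d(i,j)$ the graph distance and by $\eta$ the edge connectivity. For $H\subseteq\mathcal E$, $\mathcal L_H$ is the Laplacian of $(\mathcal V,H)$. The second smallest eigenvalue of $\bar{\mathcal L}=\mathcal L_{\mathcal E}$ is $\lambda_2$.

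**Assumption 1.** $\mathcal G$ is connected and the consensus gain satisfies $\delta>\rho(\bar{\mathcal L})$.

**Assumption 2.** The noises are zero-mean i.i.d. sequences with covariances $Q$ and $R_i\succ0$. The noises and the initial error are mutually independent and have finite moments of all orders. The pair $(\operatorname{col}_i(C_i),A)$ is observable and $(A,Q^{1/2})$ is controllable.

**Assumption 3.** In each consensus step, each link works in both directions with probability $p\in(0,1)$ and fails with probability $q=1-p$, independently of everything else.

Let $P_\infty$ be the steady-state covariance of the centralized Kalman filter. As in [2, Section 4.2], we take the gains at their limit $K^{(i)}=NP_\infty C_i^\top R_i^{-1}$. Node $i$ computes

$$A\hat{\mathbf x}^{(i)}_t+K^{(i)}\big(\mathbf y^{(i)}_{t+1}-C_iA\hat{\mathbf x}^{(i)}_t\big),$$

and the network then performs $\gamma$ consensus steps. A step whose set of working links is $H$ applies $W_H=I-\mathcal L_H/\delta$. Let $M_t$ be the product of the $\gamma$ matrices used in sampling interval $t$, and set

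$$B_i=P_\infty C_i^\top R_i^{-1}C_iA,\qquad A_i=A-NB_i,\qquad A_C=A-\sum_iB_i,$$

$$D=\operatorname{diag}_i(A_i)=I_N\otimes A-\sum_iNe_ie_i^\top\otimes B_i. \tag{1}$$

The centralized closed-loop matrix $A_C$ is Schur. The stacked error $\mathbf E_t=\operatorname{col}_i(\mathbf x_t-\hat{\mathbf x}^{(i)}_t)$ obeys [2]

$$\mathbf E_{t+1}=\mathbf M_t(D\mathbf E_t+\mathbf h_t),\qquad \mathbf h_t=\operatorname{col}_i\big((I-K^{(i)}C_i)\mathbf f_t-K^{(i)}\mathbf g^{(i)}_{t+1}\big). \tag{2}$$

Our problem is to determine

$$\alpha(\gamma)=\sup\Big\{r\ge0:\ \sup_t\mathbb E\|\mathbf E_t\|^r<\infty\Big\}.$$

We call $\alpha(\gamma)$ the *tail exponent*, since Markov's inequality and integration of the tail give

$$\alpha(\gamma)=\liminf_{x\to\infty}\frac{-\log\sup_t\mathbb P(\|\mathbf E_t\|>x)}{\log x}.$$

The error is *heavy-tailed* when $\alpha(\gamma)<\infty$. Some results need one more hypothesis.

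**Assumption 4.** For each sensor $i$, the matrix $B_i$ is not nilpotent.

**Remark 1.** For a scalar output, Assumption 4 reads $C_iAP_\infty C_i^\top\neq0$. It holds for every scalar plant with $A\ne0$. It also holds in the tracking example of [2], where each of the two decoupled $2\times2$ blocks has open-loop trace $2$ and closed-loop trace less than $2$. Some such condition is needed, since $A=0$ gives $\alpha(\gamma)=\infty$.

**Remark 2.** We call *model* the matrices $A,Q$ together with the list of the pairs $(C_i,R_i)$ of the sensors. The matrices $B_i$ and $A_C$ depend only on the model. Throughout, $C$ denotes a constant that depends only on the model, and $C_p$ one that also depends on $p$. Neither depends on the graph, on $N$, on $\delta$ or on the position of the sensors.

## 3 Consensus matrices with link failures

Each $W_H$ is symmetric, positive semi-definite and doubly stochastic. Let $\mathcal M$ be the closure of the set of their finite products. It is a compact semigroup of doubly stochastic contractions, closed under transposition. It contains the projector $\Pi_H=\lim_{u\to\infty}W_H^u$, which averages over each component of $(\mathcal V,H)$. For $0\le c\le m$ define

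$$\mathcal M_c=\{U\Pi_HV:\ U,V\in\mathcal M,\ |\mathcal E\setminus H|\le c\}.$$

These sets increase with $c$ and are stable under left and right multiplication by $\mathcal M$. Moreover $\mathcal M_m=\mathcal M$, and $\mathcal M_c=\{J\}$ for $c<\eta$.

The first lemma shows that staying away from $\mathcal M_{c-1}$ is at least about as unlikely as losing $c$ given links for a whole interval. For $c=\eta$ the exponent is that of [8].

**Lemma 1.** *Let Assumptions 1 and 3 hold. For $\varepsilon,\zeta\in(0,1)$ set*

$$b=\Big\lceil\frac{2\log(2m)}{\varepsilon\log(1/q)}\Big\rceil,\qquad n_g=\Big\lceil\frac{2N^4(\delta+2b)}{\zeta^2}\Big\rceil,\qquad\gamma_1(\varepsilon,\zeta)=\frac{2b(n_g+1)}{\varepsilon}.$$

*If $\gamma\ge\gamma_1(\varepsilon,\zeta)$ and $1\le c\le m$, then $\mathbb P\big(\operatorname{dist}(M_t,\mathcal M_{c-1})>\zeta\big)\le q^{(1-\varepsilon)c\gamma}$.*

The second lemma limits the share of a value that can be moved over a given distance, however many steps are used.

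**Lemma 2.** *Under Assumption 1, $V_{ij}\le 9/(9+d(i,j))$ for all $V\in\mathcal M$ and all nodes $i,j$.*

The proofs are in Appendices A.1 and A.2. For products of pairwise averages, the sharp bound $1/(1+d(i,j))$ is due to Gollin et al. [10]; see also [11].

For a non-empty set $S\subsetneq\mathcal V$ inducing a connected subgraph, let $\partial S$ be the set of links leaving $S$. Let $\ell(S)$ be the distance from $S$ to the nearest sensor, so that $\ell(S)=0$ if $S$ contains one. Define

$$\Lambda(S)=\frac{N|S|}{(|S|+\ell(S))^2},\qquad \chi=\max_S\frac{\log\Lambda(S)}{|\partial S|}. \tag{3}$$

We have $\Lambda(S)\le N$, with equality when $S$ is a single sensor. Hence, for each sensor $i$,

$$\frac{\log N}{\nu_i}\le\chi\le\frac{\log N}{\eta}. \tag{4}$$

**Lemma 3.** *Under Assumption 1, if $M\in\mathcal M_c$ and $i,j$ are sensors, then $NM_{ij}\le g_c:=100\,e^{c(\chi+1/\eta)}$.*

*Proof.* Write $M=U\Pi_HV$. If $(\mathcal V,H)$ is connected, then $M=J$ and the claim is clear. Otherwise its components $S$ satisfy $\eta\le|\partial S|\le c$ and $\sum_S|\partial S|\le2c$. Their number is therefore at most $2c/\eta\le e^{c/\eta}$.

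Let $x=U^\top e_i$ and $y=Ve_j$. By Lemma 2, both $x(S)$ and $y(S)$ are at most

$$\min\Big\{1,\frac{9|S|}{9+\ell(S)}\Big\}\le\frac{10|S|}{|S|+\ell(S)},$$

as one checks separately for $\ell(S)\le9|S|$ and $\ell(S)>9|S|$. Thus

$$NM_{ij}=N\sum_S\frac{x(S)y(S)}{|S|}\le100\sum_S\Lambda(S)\le100\,e^{c/\eta}e^{c\chi}.\qquad\square$$

## 4 Analysis of the tail exponent

We first show that a heavy tail cannot remain confined to a part of the network.

**Lemma 4.** *Let Assumptions 1–3 hold and $\gamma\ge N$. For each node $i$, the vectors $Me_i$ span $\mathbb R^N$ as $M$ ranges over the realizations of $M_t$, and so do the vectors $M^\top e_i$. The error of each single node has tail exponent $\alpha(\gamma)$.*

*Proof.* Let the links of a shortest path from $i$ to $j$ work one per step, in order, and let no other link work. Then $Me_i$ is supported on the path and is non-zero at $j$. The span follows by induction on $d(i,j)$, and reversing the steps gives the claim for $M^\top$.

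The error of node $i$ at time $t+1$ is $(e_i^\top M_t\otimes I_n)\mathbf z_t$, where $\mathbf z_t=D\mathbf E_t+\mathbf h_t$ is independent of $M_t$. By the spanning property, its $r$-th moment is at least a positive multiple, independent of $t$, of $\mathbb E\|\mathbf z_t\|^r\ge\mathbb E\|\mathbf E_{t+1}\|^r$. The reverse comparison is immediate. $\square$

### 4.1 Bounds for a given number of consensus steps

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(i) If a sensor $i$ satisfies $\rho(A_i)>\max\{1,\rho(A)\}$, then for every $\gamma\ge1$*

$$\alpha(\gamma)\le\frac{\gamma\,\nu_i\log(1/q)}{\log\rho(A_i)}.$$

*Under Assumption 4 and for $N\ge C$, every sensor satisfies this hypothesis, with $\rho(A_i)\ge\sqrt N$.*

*(ii) If $\gamma\ge C\delta\log N/(p\lambda_2)$, then $\alpha(\gamma)\ge p\gamma/(C\log N)$.*

The proof is in Appendix A.4.

**Remark 3.** Under Assumption 4, for fixed $p$, large $N$ and a sensor of bounded degree, $\alpha(\gamma)$ has order $\gamma/\log N$ throughout the range of (ii). For example, take bounded-degree expanders with bounded $\delta$, and let $\gamma$ be a large constant times $\log N$. The filter is then mean square bounded, but the number of bounded moments does not grow with $N$. Unlike the mean square condition in [2], part (ii) does not involve the disconnection probability.

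### 4.2 Asymptotic analysis in the number of consensus steps

Put $X(M)=\mathbf MD$. A *word* $w$ of length $|w|=l$ is a sequence of pairs $(M_1,c_1),\dots,(M_l,c_l)$ with $M_j\in\mathcal M_{c_j}$. Its product is $X_w=X(M_l)\cdots X(M_1)$ and its cost is $c(w)=\sum_jc_j$. Define

$$\kappa_\gamma=\frac{\gamma\log(1/q)}{\alpha(\gamma)},\qquad\kappa=\sup_{w:\ c(w)>0}\frac{\log^+\rho(X_w)}{c(w)},$$

with $\kappa_\gamma=0$ when $\alpha(\gamma)=\infty$. Thus $\kappa$ is the largest logarithmic amplification per link lost for one interval. It does not depend on $p$.

**Theorem 2.** *Under Assumptions 1–3, $\kappa$ is finite and $\lim_{\gamma\to\infty}\kappa_\gamma=\kappa$.*

The proof is in Appendix A.5. To leading order, the number of steps and the link reliability affect the tail only through $\gamma\log(1/q)$.

### 4.3 Dependence on the network topology

The definition of $\kappa$ involves matrix products of unbounded length. Our main result reduces it to the graph quantity (3).

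**Theorem 3.** *Under Assumptions 1–4, for every $\gamma\ge C_p\,\delta N^9$,*

$$\left|\ \frac{\gamma\log(1/q)}{\alpha(\gamma)}-\max_S\frac1{|\partial S|}\log\frac{N|S|}{(|S|+\ell(S))^2}\ \right|\le\frac C\eta .$$

*In particular, $|\kappa-\chi|\le C/\eta$. The bound $\kappa_\gamma\le\chi+C/\eta$ does not require Assumption 4.*

The proof is in Appendix A.6. Together with (4), the theorem gives the following.

**Corollary 1.** *Fix the model and $p$. Consider a sequence of networks satisfying the hypotheses of Theorem 3, with $\eta\chi\to\infty$. Then*

$$\alpha(\gamma)=(1+o(1))\,\frac{\gamma\log(1/q)}{\chi}.$$

*The condition $\eta\chi\to\infty$ holds whenever $N\to\infty$ and $\nu_i/\eta$ is bounded for some sensor $i$.*

**Remark 4.** The leading term does not depend on the plant, and is the same for stable and unstable systems. We have not optimized the power $N^9$. Below this threshold our only bounds are those of Theorem 1.

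## 5 Examples

We fix $p$ and a model with one sensor satisfying Assumptions 2 and 4, for instance a stable scalar plant with $A\neq0$. We take $\gamma$ as in Theorem 3 and let $N\to\infty$.

*A leaf without sensors.* On the complete graph, (4) gives $\chi=\log N/(N-1)$. Now keep only one link of a node other than the sensor. This leaf has $\ell\le2$, so $\log(N/9)\le\chi\le\log N$. The tail exponent of every node is divided by $(1+o(1))N$. This happens even when $A$ is Schur, in which case the leaf is stable in isolation.

*A harmful link.* Take a ring of $N-1$ nodes containing the sensor, each joined to its $d$ nearest nodes on either side, with $d$ fixed. This ring has edge connectivity $2d$. Attach a leaf to a node $v$ farthest from the sensor.

Every set that splits the ring has $|\partial S|\ge2d$. The remaining sets are the leaf and the whole ring, and both have $\Lambda\le2$ for large $N$. Hence $\chi=\log N/(2d)$, although $\eta=1$.

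Now add a link between the sensor and $v$, using $\delta=4d+5$ in both networks. The leaf has $\Lambda=N/9$, so $\chi=\log N+O(1)$. The new link does not decrease $\lambda_2$, does not change $\eta$ and does not increase the disconnection probability. Yet it divides the tail exponent by $2d+o(1)$.

*Sensor placement.* On the path $1,\dots,N$, put the sensor at $x$ with $2\le x\le N/2$. Among the intervals containing an endpoint, the largest value of $\Lambda$ is $N/x$, attained by $\{1,\dots,x\}$. All other intervals have $|\partial S|=2$. Therefore

$$\chi=\max\Big\{\log\frac Nx,\ \frac12\log N\Big\}.$$

Moving the sensor from $x=2$ to $x\approx\sqrt N$ asymptotically doubles the tail exponent. Moving it further has no effect to leading order.

## 6 Conclusions

For a fixed model satisfying Assumption 4, the gains that give the DKF its near-centralized covariance also make its error heavy-tailed on large networks. With many consensus steps, the tail exponent is governed by the cut, the size and the distance from the sensors of a single set of nodes. It remains to find the smallest $\gamma$ for which Theorem 3 holds, and to treat correlated failures and a number of sensors that grows with $N$.

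## Appendix A. Proofs

### A.1 Proof of Lemma 1

We combine a block decomposition, as in [8], with the dissipation of the squared norm, as in [12]. Consider the first $n_b=\lfloor\gamma/b\rfloor$ blocks of $b$ steps. Call a block *good* if fewer than $c$ links fail in all of its steps.

The blocks are independent, and each fails to be good with probability at most $(mq^b)^c$. The probability of having fewer than $n_g$ good blocks is thus at most

$$2^{n_b}(mq^b)^{c(n_b-n_g)}\le(2m)^{cn_b}q^{c(\gamma-b-bn_g)}\le q^{-\varepsilon c\gamma/2}\,q^{(1-\varepsilon/2)c\gamma}.$$

It remains to show that $n_g$ good blocks imply $\operatorname{dist}(M_t,\mathcal M_{c-1})\le\zeta$.

The squared Frobenius norm of the partial product starts at $N$ and never increases. Hence it drops by at most $N/n_g$ in some good block. Let $Y$ be the product of the steps before this block, and let $H$ be the set of links that work at least once in the block. Then $|\mathcal E\setminus H|\le c-1$.

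Follow a column $x_0$ of $Y$ through the block, so that $x_{h+1}=W_{H_h}x_h$, and put $\Delta=\|x_0\|^2-\|x_b\|^2$. Since $0\preceq\mathcal L_{H_h}\preceq\delta I$,

$$\|x_h\|^2-\|x_{h+1}\|^2\ \ge\ x_h^\top\mathcal L_{H_h}x_h/\delta\ \ge\ \|x_{h+1}-x_h\|^2 .$$

It follows that $\|x_h-x_0\|\le\sqrt{b\Delta}$, and that $x_h$ differs by at most $\sqrt{\delta\Delta}$ across each link of $H_h$. So $x_0$ differs by at most $\sqrt{\delta\Delta}+\sqrt{2b\Delta}$ across each link of $H$. Paths have length less than $N$, which gives

$$\|x_0-\Pi_Hx_0\|^2\le2N^3(\delta+2b)\Delta.$$

Summing over the columns, $\|Y-\Pi_HY\|_F^2\le2N^4(\delta+2b)/n_g\le\zeta^2$. Finally, $M_t=UY$ with $U\in\mathcal M$, so $M_t$ is within $\zeta$ of $U\Pi_HY\in\mathcal M_{c-1}$. $\square$

### A.2 Proof of Lemma 2

We use the product invariant of [10] with modified weights. The new point is its preservation under simultaneous steps.

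Fix $j$ and put $\mu_v=4/(9+d(v,j))$. Call $x\in\mathbb R^N$ *admissible* if

$$x(S)\le1-\prod_{v\in S}(1-\mu_v)\qquad\text{for all }S\subseteq\mathcal V.$$

The vector $\mu_je_j$ is admissible. If every $W_H$ preserves admissibility, then $S=\{i\}$ gives $\mu_jV_{ij}\le\mu_i$ for all $V\in\mathcal M$, which is the claim.

Let $x$ be admissible and $y\in[0,1]^N$. Averaging over a random set that contains each $v$ independently with probability $y_v$ gives $y^\top x\le1-\prod_v(1-\mu_vy_v)$. Since $(W_Hx)(S)=y^\top x$ for $y=W_H\mathbf 1_S$, it suffices to prove for this $y$ that

$$\sum_v\log(1-\mu_vy_v)-\sum_{v\in S}\phi_v\ge0,\qquad \phi_v:=\log(1-\mu_v). \tag{5}$$

The function $y\mapsto\log(1-\mu y)$ has second derivative at most $-\mu^2$ on $[0,1]$. Therefore

$$\log(1-\mu_vy_v)\ge y_v\phi_v+\tfrac12\mu_v^2y_v(1-y_v).$$

Let $F=H\cap\partial S$, and let $t_v$ be the degree of $v$ in $F$ divided by $\delta$. Then $y_v=1-t_v$ on $S$ and $y_v=t_v$ outside $S$. The left side of (5) is thus at least

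$$\frac12\sum_v\mu_v^2t_v(1-t_v)-\frac1\delta\sum_{uv\in F}|\phi_u-\phi_v|. \tag{6}$$

Let $\mathcal B$ be the node–link incidence matrix of $F$, with all links oriented out of $S$, and put $\psi_{uv}=\max\{\mu_u,\mu_v\}$. The non-zero entries in a row of $\mathcal B$ have the same sign, so $|(\mathcal B\psi)_v|\ge\delta t_v\mu_v$. Since $\mathcal B\mathcal B^\top=\mathcal L_F\preceq\delta I$, we obtain $\sum_v\mu_v^2t_v^2\le\|\psi\|^2/\delta$. Also $\sum_v\mu_v^2t_v=\delta^{-1}\sum_{uv\in F}(\mu_u^2+\mu_v^2)$. Subtracting,

$$\sum_v\mu_v^2t_v(1-t_v)\ge\frac1\delta\sum_{uv\in F}\min\{\mu_u,\mu_v\}^2 .$$

On a link with $\mu_u\ne\mu_v$, the two values are $4/z$ and $4/(z+1)$ for some $z\ge9$. Then

$$|\phi_u-\phi_v|=\log\Big(1+\frac4{(z+1)(z-4)}\Big)\le\frac8{(z+1)^2}=\frac12\min\{\mu_u,\mu_v\}^2 .$$

Hence (6) is non-negative. $\square$

### A.3 Auxiliary results

Assumptions 1–3 hold from now on. Choose $\theta\in(0,1)$ and $a_0\ge1$ such that $\|A_C^t\|\le a_0\theta^t$ for all $t\ge0$, and set

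$$a=1+\|A\|+\sum_i\|B_i\|,\qquad a_1=a_0a^2/\theta^2 .$$

These constants depend only on the model, and $\|D\|\le aN$.

**Lemma 5.** *Let $s_0=\chi+(1+\log(100a_1))/\eta$. Every word satisfies $\|X_w\|\le a_1N\,\theta^{|w|}e^{s_0c(w)}$.*

*Proof.* Call a product $Y=D\mathbf M_hD\cdots\mathbf M_1D$ with $h\ge0$ a *run*. Expand each $D$ by (1). Every term is a Kronecker product, and the norms of the $n\times n$ factors add up to at most $a^{h+1}$.

The $N\times N$ factor either belongs to $\mathcal M$ or equals $\pm\sigma N\,Ue_ie_j^\top V$ with $U,V\in\mathcal M$. Here $\sigma$ is a product of numbers $N(M_{h''}\cdots M_{h'})_{i'j'}$, where $i',j'$ are sensors and the intervals $[h',h'']$ are non-empty and disjoint. Since $M_{h''}\cdots M_{h'}\in\mathcal M_{c_{h'}}$, Lemma 3 gives $\sigma\le g:=g_{c_1}\cdots g_{c_h}$. Using $\|JUe_i\|=\|e_j^\top VJ\|=N^{-1/2}$, we get

$$\|Y\|\le Na^{h+1}g,\qquad\|\mathbf JY\|,\ \|Y\mathbf J\|\le\sqrt N\,a^{h+1}g,\qquad\|\mathbf JY\mathbf J\|\le a^{h+1}g. \tag{7}$$

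Now take a word of length $l\ge1$ and discard the contraction $\mathbf M_l$. Let $L$ be the number of indices $j<l$ with $c_j\ge\eta$. At the other indices $M_j=J=J^2$. Splitting there, the remaining product is either a single run or has the form

$$(Y_v\mathbf J)(\mathbf JY_{v-1}\mathbf J)\cdots(\mathbf JY_1\mathbf J)(\mathbf JY_0).$$

An inner factor with $h=0$ equals $\mathbf JD\mathbf J=J\otimes A_C$. These factors form at most $L+1$ groups of consecutive terms. All the other factors together contain at most $2L+2$ copies of $D$. By (7),

$$\|X_w\|\le Na^{2L+2}a_0^{L+1}\theta^{l-2L-2}\prod_{j<l,\ c_j\ge\eta}g_{c_j}=a_1N\theta^l\prod_{j<l,\ c_j\ge\eta}(a_1g_{c_j}).$$

The claim follows because $a_1g_c\le e^{s_0c}$ for $c\ge\eta$. $\square$

**Lemma 6.** *Suppose that $\|X_w\|\le\Gamma\vartheta^{|w|}e^{sc(w)}$ for all words, where $\Gamma\ge1$, $\vartheta\in(0,1)$ and $s>0$.*

*(i) There is a norm $\|\cdot\|_*$ on $\mathbb R^{nN}$ such that, for all $M$ and $c$,*

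$$\|X(M)\|_*\le\vartheta e^{sc}+aN\Gamma\operatorname{dist}(M,\mathcal M_c).$$

*If $r\ge1$ and $\mathbb E\|X(M_t)\|_*^r<1$, then $\alpha(\gamma)\ge r$.*

*(ii) Let $\varepsilon\in(0,1)$, $\zeta=(1-\vartheta)/(2aN\Gamma)$ and $r=(1-\varepsilon)\gamma\log(1/q)/s$. If $\gamma\ge\gamma_1(\varepsilon,\zeta)$, $r\ge1$ and $(m+1)\big(\frac{1+\vartheta}2\big)^r<1$, then $\alpha(\gamma)\ge r$.*

*Proof.* (i) Following the construction of Rota and Strang [13], put

$$\|z\|_*=\sup_w\vartheta^{-|w|}e^{-sc(w)}\|X_wz\|,$$

where the empty word is included. Then $\|z\|\le\|z\|_*\le\Gamma\|z\|$, and $\|X(M)\|_*\le\vartheta e^{sc}$ on $\mathcal M_c$. This gives the stated inequality. The moment bound follows from Minkowski's inequality in (2), because $M_t$ is independent of $\mathbf E_t$.

(ii) Let $\hat c$ be the least $c$ with $\operatorname{dist}(M_t,\mathcal M_c)\le\zeta$. By (i), $\|X(M_t)\|_*\le\frac{1+\vartheta}2e^{s\hat c}$. By Lemma 1, $\mathbb P(\hat c\ge c)\le q^{(1-\varepsilon)c\gamma}=e^{-rsc}$. Summing over $c=0,\dots,m$ gives $\mathbb E\|X(M_t)\|_*^r\le(m+1)\big(\frac{1+\vartheta}2\big)^r<1$. $\square$

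**Lemma 7.** *Let $\gamma\ge N$ and $\alpha(\gamma)>1$. Let $\Omega_1,\dots,\Omega_l$ be events of positive probability for the failures of one sampling interval, and put $\tilde M_j=\mathbb E[M_t\mid\Omega_j]$. If $\tilde\rho=\rho\big(X(\tilde M_l)\cdots X(\tilde M_1)\big)>1$, then*

$$\alpha(\gamma)\log\tilde\rho\le-\sum_j\log\mathbb P(\Omega_j).$$

*Proof.* Fix $1\le r<\alpha(\gamma)$, and write $X_t=X(M_t)$ and $\Phi_t=X_{t-1}\cdots X_0$. We first prove that

$$\sup_t\mathbb E\|\Phi_t\|^r<\infty. \tag{8}$$

For a sensor $i$, replace $\mathbf g^{(i)}_1$ by an independent copy. This changes $\mathbf E_{t+1}$ by

$$X_t\cdots X_1\big(M_0e_i\otimes K^{(i)}\big)\xi, \tag{9}$$

where $\xi$ has covariance $2R_i\succ0$ and is independent of the failures. The $r$-th moment of (9) is bounded in $t$.

By compactness, $\mathbb E\|Y\xi\|^r$ is at least a fixed positive multiple of $\|Y\|^r$ for deterministic $Y$. Each realization of $M_0$ has positive probability, and the vectors $M_0e_i$ span $\mathbb R^N$ by Lemma 4. Therefore

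$$\sup_t\mathbb E\|\Phi_t(I_N\otimes K^{(i)})\|^r<\infty. \tag{10}$$

Let $X'_t=M_t\otimes A_C$ and $\Phi'_t=X'_{t-1}\cdots X'_0$, so that $\|\Phi'_t\|\le a_0\theta^t$. By (1),

$$X_t-X'_t=\sum_i(I_N\otimes K^{(i)})\big(M_t(I_N/N-e_ie_i^\top)\otimes C_iA\big),$$

and the last factors are uniformly bounded. Insert this in

$$\Phi_t=\Phi'_t+\sum_{\tau<t}X_{t-1}\cdots X_{\tau+1}(X_\tau-X'_\tau)\Phi'_\tau.$$

Minkowski's inequality and (10) now give (8).

Finally, condition on $\Omega_1,\dots,\Omega_l$ occurring cyclically for $lt$ intervals. Independence and Jensen's inequality give

$$\mathbb E\|\Phi_{lt}\|^r\ge\Big(\tilde\rho^{\,r}\prod_j\mathbb P(\Omega_j)\Big)^t.$$

By (8) the base is at most one. Let $r\uparrow\alpha(\gamma)$. $\square$

### A.4 Proof of Theorem 1

(i) Suppose that the $r$-th moment of the error is bounded for some $r>0$. Then so is that of (9). With probability $q^{\nu_i\gamma(t+1)}$, sensor $i$ is isolated throughout the intervals $0,\dots,t$. On this event, block $i$ of (9) equals $A_i^tK^{(i)}\xi$.

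Let $z^*$ be a left eigenvector of $A_i$ whose eigenvalue has modulus $\rho(A_i)$. If $z^*K^{(i)}=0$, then $z^*A=z^*A_i$, contradicting $\rho(A_i)>\rho(A)$. Hence $\mathbb E|z^*K^{(i)}\xi|^r>0$, and boundedness forces $q^{\nu_i\gamma}\rho(A_i)^r\le1$.

For the last assertion, apply Lemma 8 in Appendix B to $-A_i/N=B_i-A/N$. It gives $\rho(A_i)\ge N\rho(B_i)/2$ for $N\ge C$.

(ii) Let $r=p\gamma/(C\log N)$, so that $r\ge\delta/\lambda_2\ge1$. For a unit vector $x\perp\mathbf 1$ we have $\|W_Hx\|^2\le\exp(-x^\top\mathcal L_Hx/\delta)$. Also $(q+py)(q+py')\le q+pyy'$ for $y,y'\in[0,1]$. Hence, for one random step,

$$\mathbb E\|W_Hx\|^r\le\prod_{uv\in\mathcal E}\big(q+pe^{-r(x_u-x_v)^2/(2\delta)}\big)\le q+pe^{-r\lambda_2/(2\delta)}\le e^{-p/3}.$$

Iterating on each column of $I-J$ and summing over the columns,

$$(\mathbb E\|M_t-J\|^r)^{1/r}\le Ne^{-p\gamma/(3r)}=N^{1-C/3}.$$

Lemma 5 and Lemma 6(i) with $c=0$ give $(\mathbb E\|X(M_t)\|_*^r)^{1/r}\le\theta+aa_1N^{3-C/3}$. For large $C$ this is less than one for all $N\ge2$, so $\alpha(\gamma)\ge r$. $\square$

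### A.5 Proof of Theorem 2

Applying Lemma 5 to the powers of a word gives $\kappa\le s_0<\infty$.

*Upper bound.* The Berger–Wang theorem [14] states that, for a bounded set of square matrices,

$$\lim_{l\to\infty}\sup\|Y_l\cdots Y_1\|^{1/l}=\sup_l\,\sup\rho(Y_l\cdots Y_1)^{1/l},$$

where the $Y_j$ range over the set. Apply it to $\{e^{-\kappa c}X(M):M\in\mathcal M_c,\ 0\le c\le m\}$. Words of cost zero have spectral radius $\rho(A_C)^{|w|}<1$. By the definition of $\kappa$, the right side is therefore at most one. So for each $\tau>1$ there is $\Gamma_\tau\ge1$ such that

$$\|X_w\|\le\Gamma_\tau\,\tau^{|w|}e^{\kappa c(w)}\qquad\text{for all }w.$$

Given $\varepsilon\in(0,1)$, choose $\tau$ with $\tau^{1-\varepsilon}\theta^\varepsilon<1$. A weighted geometric mean of this bound and that of Lemma 5 gives the hypothesis of Lemma 6, with $s=(1-\varepsilon)\kappa+\varepsilon s_0$. By Lemma 6(ii), $\alpha(\gamma)\to\infty$ and $\limsup_\gamma\kappa_\gamma\le s/(1-\varepsilon)$. Let $\varepsilon\to0$.

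*Lower bound.* We may assume $\kappa>0$. Fix a word $w$ with $\rho(X_w)>1$ and write $M_j=U_j\Pi_{H_j}V_j$. Given $\zeta>0$, choose finite products $U'_j$ and $V'_j$ within $\zeta$ of $U_j$ and $\Pi_{H_j}V_j$, respectively.

For large $\gamma$, let $\Omega_j$ be the event that the first steps realize $V'_j$, the last steps realize $U'_j$, and all links outside $H_j$ fail in between. Then $\mathbb P(\Omega_j)\ge\pi_jq^{c_j\gamma}$, with $\pi_j>0$ independent of $\gamma$.

The intermediate steps fix the range of $\Pi_{H_j}$, so $\|\tilde M_j-M_j\|\le2\zeta$. By continuity of the spectral radius, for any $\rho'\in(1,\rho(X_w))$ we can choose $\zeta$ such that $\tilde\rho\ge\rho'$ for all large $\gamma$. Lemma 7 gives

$$\alpha(\gamma)\log\rho'\le c(w)\,\gamma\log(1/q)-\sum_j\log\pi_j .$$

Thus $\liminf_\gamma\kappa_\gamma\ge(\log\rho')/c(w)$. Take the supremum over $\rho'$ and $w$. $\square$

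### A.6 Proof of Theorem 3

*Upper bound on $\kappa_\gamma$.* By Lemma 5 we can use Lemma 6(ii) with $\Gamma=a_1N$, $\vartheta=\theta$, $s=s_0$ and $\varepsilon=1/(2+\log N)$. Then $\zeta^{-1}\le CN^2$ and $b\le C_p\log^2N$, so $\gamma_1\le C_p\delta N^8\log^5N$. By (4), $s_0\le(\log N+C)/\eta$.

All the conditions of Lemma 6(ii) therefore hold for $\gamma\ge C_p\delta N^9$, with $r>1$. We obtain $\alpha(\gamma)>1$ and

$$\kappa_\gamma\le\frac{s_0}{1-\varepsilon}\le s_0+2\varepsilon s_0\le\chi+\frac C\eta .$$

*Lower bound on $\kappa_\gamma$.* Let $S$ attain the maximum in (3). We may assume that $\Lambda(S)$ exceeds a large constant depending only on the model, since otherwise $\chi\le C/\eta$ and there is nothing to prove. For a connected set $T$, let $H(T)$ be the set of links inside $T$. Then $\Pi_{H(T)}$ averages over $T$ and fixes the other coordinates.

*Step 1: transport to $S$.* Let $T$ be the union of $S$ and a shortest path from $S$ to a nearest sensor $i_0$, so that $|T|=|S|+\ell(S)$. Put

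$$H=\mathcal E\setminus\partial S,\qquad Z_0=\Pi_H\Pi_{H(T)},\qquad\mu_i=N\|Z_0e_i\|^2.$$

The set $S$ is a component of $(\mathcal V,H)$, so $Z_0e_{i_0}$ equals $1/|T|$ on $S$. Hence $\mu_{i_0}\ge\Lambda(S)$.

*Step 2: removing cancellations between sensors.* Using a spanning forest rooted at the sensors, partition $\mathcal V$ into $k$ connected cells with one sensor each. Number the cells and their sensors $1,\dots,k$ so that cell $1$ is the largest and the union of the first $j$ cells is connected for each $j$.

Let $\epsilon_0\in(0,1]$ be at most the constant of Lemma 8 for each sensor's $B_i$, and put $\Theta=2a/\epsilon_0$. Choose $j$ maximizing $\Theta^j\mu_j$ and write $\mu=\mu_j$. Then

$$\mu\ge\Theta^{-k}\Lambda(S),\qquad\mu_i\le\mu/\Theta\quad\text{for }j<i\le k.$$

Let $U$ be the union of the first $j-1$ cells, with $\Pi_{H(U)}=I$ if $j=1$. Set $Z=Z_0\Pi_{H(U)}$ and $z_i=\sqrt N\,Ze_i$. For $i\ge j$ we have $\|z_i\|^2=\mu_i$. For $i<j$ we have $\|z_i\|^2\le N/|U|\le k$. By (1),

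$$\mathbf ZD\mathbf Z^\top=ZZ^\top\otimes A-\sum_{i=1}^kz_iz_i^\top\otimes B_i=-\mu\,P\otimes B_j+Y, \tag{11}$$

where $P=z_jz_j^\top/\mu$ is a rank-one orthogonal projector and $\|Y\|\le a(k+1)+\mu\epsilon_0/2$.

*Step 3: the failure pattern.* Let $u=\lceil\delta N^2\log(3N)\rceil$. Let $\Omega$ be the event that the set of working links is:

- exactly $H(U)$ in the first $u$ and the last $u$ steps;
- exactly $H(T)$ in the $u$ steps after the first group and the $u$ steps before the last group;
- contained in $H$ in the remaining $\gamma-4u$ steps.

For $\gamma\ge C_p\delta N^9$,

$$-\log\mathbb P(\Omega)\le4um\log\frac1{pq}+\gamma|\partial S|\log\frac1q\le\Big(1+\frac1N\Big)\gamma|\partial S|\log\frac1q. \tag{12}$$

The steps remain independent given $\Omega$, so $\tilde M=\mathbb E[M_t\mid\Omega]=\tilde Z^\top\tilde Z$, where

$$\tilde Z=\big(I-p\mathcal L_H/\delta\big)^{(\gamma-4u)/2}\,W_{H(T)}^u\,W_{H(U)}^u .$$

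Every non-zero Laplacian eigenvalue of a graph on $N$ nodes is at least $2(1-\cos(\pi/N))\ge4/N^2$ [15]. Each of the three factors of $\tilde Z$ is therefore within $1/(3N)$ of the corresponding projector. Hence $\|\tilde Z-Z\|\le1/N$, and $\tilde{\mathbf Z}D\tilde{\mathbf Z}^\top$ differs from (11) by at most $2a$.

Since $\Lambda(S)$ is large, $a(k+3)\le\mu\epsilon_0/2$. Lemma 8 gives

$$\rho(X(\tilde M))=\rho(\tilde{\mathbf Z}D\tilde{\mathbf Z}^\top)\ge\mu\rho(B_j)/2\ge\Lambda(S)/C>1,$$

where we may take $C\ge1$. By Lemma 7, (12) and $\Lambda(S)\le N$,

$$\kappa_\gamma\ge\frac{\log(\Lambda(S)/C)}{(1+1/N)|\partial S|}\ge\frac{\log\Lambda(S)-\log C-1}{|\partial S|}\ge\chi-\frac{1+\log C}{\eta}.$$

The statement on $\kappa$ follows from Theorem 2. $\square$

## Appendix B. A result on the perturbation of eigenvalues

We record a standard resolvent argument, because we need its constant to be independent of the dimension.

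**Lemma 8.** *For each non-nilpotent square matrix $B$ there is $\epsilon_B>0$ with the following property. If $P$ is a rank-one orthogonal projector of any size and $\|Y\|\le\epsilon_B$, then $\rho(P\otimes B+Y)\ge\rho(B)/2$.*

*Proof.* Take a circle of radius at most $\rho(B)/2$, centered at an eigenvalue of $B$ of maximal modulus and avoiding the spectrum of $B$. The matrix $P\otimes B$ is orthogonally similar to $B\oplus0$. On the circle, its resolvent therefore has norm at most

$$\varrho=\max_z\max\{\|(zI-B)^{-1}\|,\ 1/|z|\},$$

which depends only on $B$. Let $\epsilon_B=1/(2\varrho)$. For $\tau\in[0,1]$, the matrix $P\otimes B+\tau Y$ has no eigenvalue on the circle. By continuity, an eigenvalue remains inside the circle at $\tau=1$, and its modulus is at least $\rho(B)/2$. $\square$
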